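\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tu}{\tilde u}

\begin{document}

\begin{center}
{\bf\Large On the Feasibility of Distributed Kernel Regression\\ without Regularization}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Distributed kernel regression (DKR) splits a sample among $m$ machines, fits a kernel estimator to the $n$ observations on each, truncates the fits, and averages them. Xu, Zhang and Li stated a consistency theorem for DKR that puts no lower limit on the regularization parameter $\lambda$, but no kernel on a cube meets their capacity condition. We ask how much of their conclusion can hold. In every dimension, we construct one continuous radial kernel for which DKR is consistent for every distribution with bounded response, whenever $m,n\to\infty$ and $\lambda\to0$. This includes $\lambda=0$, where the machines interpolate their noisy data. Conversely, in dimension two or more, a radial kernel can have this property only if its variogram varies slowly at zero. For every other universal radial kernel, including all H\"older continuous ones, there is a distribution on which truncation leaves a bias of constant order, however many machines are used.
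\end{abstract}

\section{Introduction}

Kernel methods are expensive on large datasets. A common remedy is to divide the data among several machines and to average the local fits. For kernel ridge regression, Zhang et al.\ \cite{zdw} and Lin et al.\ \cite{lgz} showed that this can preserve the optimal rate if each machine regularizes less than it would on its own. Averaging then does part of the work of the penalty.

Xu et al.\ \cite{xzl} considered a version of this scheme, called distributed kernel regression (DKR), in which each local fit is truncated to the range of the response. With $m$ machines and $n$ observations on each, their Theorem 3 bounds the excess risk by $O_p(n^{-1/(2+s)})$ plus a term proportional to $\lambda$, where $s$ measures the capacity of the kernel. Nothing in the bound deteriorates as $\lambda\downarrow0$, and their Corollary 1 takes $\lambda=0$. This would make the penalty unnecessary. However, their Condition A3 asks that the kernel space be dense in the continuous functions and that its unit ball \emph{in the supremum norm} be totally bounded. On an infinite compact domain the two requirements are incompatible, since together they would make the unit ball of the continuous functions compact. Their theorem therefore leaves open whether any kernel permits $\lambda=0$.

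A small example shows what is at stake. On $[0,1]$, interpolation with the kernel $e^{-|x-x'|}$ predicts from the adjacent observations, with nonnegative weights whose sum is at most one. Truncation never acts, and averaging removes the noise. Now suppose instead that each machine predicts $y_1+y_2-y_3$, where the responses are independent and uniform on $\{0,1\}$. This prediction has the correct mean $1/2$. After truncation to $[-1,1]$ its mean is $3/8$, and more machines do not help. The question is thus whether, in higher dimensions, a continuous kernel can keep its interpolation weights sufficiently close to nonnegative ones under every design.

Earlier results do not decide this. Rakhlin and Zhai \cite{rz}, Buchholz \cite{buch} and Beaglehole et al.\ \cite{bbp} proved that interpolation with common kernels is inconsistent on one machine, which does not exclude a repair by averaging. M\"ucke et al.\ \cite{muecke} showed that data splitting regularizes minimum norm interpolation, in a linear model with independent sub-Gaussian features. Biau and Devroye \cite{bd} proved that averaging nearest neighbor rules over subsamples is universally consistent; there the weights are nonnegative by definition. The closest result is due to Haas et al.\ \cite{haas}, who make kernel interpolation consistent by adding a narrow spike to the kernel. Their kernel changes with $n$, and their design must give mass $O(r^\beta)$ to balls of radius $r$.

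In this paper we construct a fixed kernel for which DKR needs neither a penalty nor any assumption on the design or the regression function (Theorem \ref{thm:upper}). The kernel is extremely rough, and we prove that roughness is necessary for radial kernels in dimension $d\ge2$ (Theorem \ref{thm:lower}). In particular, the conclusion of \cite{xzl} fails for the Gaussian and Mat\'ern kernels, which satisfy A3 when its ball is taken in the kernel norm.

Section 2 sets up the algorithm. Section 3 constructs the kernel and proves consistency. Section 4 contains the lower bounds, and Section 5 describes what remains open.

\section{Distributed Kernel Regression}

\subsection{Notations}

Let $\X=[0,1]^d$, and let $(X,Y)$ have a distribution $\rho$ on $\X\times[-1,1]$ with marginal $\rho_X$. We allow every such $\rho$; the full-support convention of \cite{xzl}, which is not used in the proofs there, is dropped. Unless stated otherwise, the risk is $\mathcal E(f)=\E(Y-f(X))^2$ and $f_\rho(x)=\E(Y\mid X=x)$. We write $|\cdot|$ for the Euclidean norm and $T$ for truncation to $[-1,1]$.

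For a continuous positive semidefinite kernel $K$, let $\HK$ be its reproducing kernel Hilbert space and put $K_x=K(x,\cdot)$. The kernel is \emph{universal} if $\HK$ is dense in $\mathcal C(\X)$. The functions $K_x$ are then linearly independent.

\subsection{The Algorithm and Its Weights}

Machine $j$ holds $n$ independent observations and computes
\[
f_j=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_K^2\Big\}.
\]
For $\lambda=0$ we take the limit as $\lambda\downarrow0$, which is the minimizer of least norm. DKR outputs $\bar f=m^{-1}\sum_j\hat f_j$, where $\hat f_j=T[f_j]$. Its expected excess risk is
\begin{equation}\label{bv}
R(n,m,\lambda)=\int(\E\hat f_1-f_\rho)^2\,d\rho_X+\frac1m\int\mathrm{var}(\hat f_1)\,d\rho_X .
\end{equation}

Let $\mathbf K$ be the local kernel matrix and $\sigma=n\lambda$. Then $f_1(x)=\sum_iw_i(x)y_i$, where $w(x)=(\mathbf K+\sigma\mathbf I)^{-1}(K(x_i,x))_{i\le n}$. This vector minimizes $\|K_x-\sum_iw_iK_{x_i}\|_K^2+\sigma|w|^2$. If $P(x)^2$ denotes the minimum, then
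\begin{equation}\label{power}
\Big|g(x)-\sum_iw_i(x)g(x_i)\Big|\le\|g\|_K\,P(x),\qquad g\in\HK .
\end{equation}
The function $P$ is bounded. Comparing with equal weights on the observations in a small ball about an independent test point $X$, we see that $P(X)\to0$ in probability when $n\to\infty$ and $\lambda\to0$.

\section{Consistency of Unregularized DKR}

\subsection{Preliminaries and the Kernel}

Let $r_k=2^{-5^k}$ and $v_k=1/\{k(k+1)\}$. Let $\phi_{k,x}$ be the indicator of the ball with center $x$ and diameter $r_k$, normalized in $L^2(\R^d)$. Put $B_k(x,x')=\langle\phi_{k,x},\phi_{k,x'}\rangle$ and
\begin{equation}\label{kernel}
K_*(x,x')=\sum_{k\ge1}v_kB_k(x,x').
\end{equation}
The kernel $B_k$ equals one on the diagonal, vanishes when $|x-x'|\ge r_k$, and is $(d/r_k)$-Lipschitz in each argument. Thus $K_*$ is continuous, radial and positive semidefinite. It is also universal. Indeed, a signed measure on $\X$ that annihilates $\mathcal H_{K_*}$ has zero convolution with $\phi_{1,0}$, whose Fourier transform is nonzero almost everywhere.

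Kernel (\ref{kernel}) superposes spikes of the kind used in \cite{haas}, with slowly summable heights as suggested by the spectra in \cite{bllt}. For a regular design, the narrow spikes act as a ridge. For a general design they do not, because the observations may cluster at every scale. We handle such clusters by comparing the kernel system with a resistor network on a forest; see \cite{ds} for the classical maximum principle behind this comparison.

\subsection{Analysis of the Weights}

Fix distinct points $x_1,\dots,x_n\in\X$ and $\sigma\ge0$, and take $K=K_*$. In this subsection, $n$ is large, and all $O$ and $o$ terms are uniform in the points, in $\sigma$, and in the vectors considered. Put $t_k=\sigma+1/(k+1)$, so that $t_{k-1}=t_k+v_k$ and $t_k/v_k\ge k$. Let $k_0$ be the least $k$ with $r_k\le1/n$. It is of order $\log\log n$.

For $k\ge k_0$, join $i$ and $j$ when $|x_i-x_j|<r_{k+1}$, and let $\cP_k$ be the set of connected components. Each component has diameter at most $nr_{k+1}$, and for $l>k$ the kernel $B_l$ vanishes between different components. Choose $k_1>k_0$ such that $\cP_{k_1}$ consists of singletons. The members of $\cP_{k_0},\dots,\cP_{k_1}$, counted once at each level, form a forest with roots $\cP_{k_0}$ and leaves $\cP_{k_1}$. A node is \emph{branching} if it has at least two children. Choose a point $x_C$ in each node $C$, and let $k(i)$ be the first level at which $\{i\}$ is a node.

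Let $G_{k_0}=\sum_{k\le k_0}v_kB_k$, and let $G_k=v_kB_k$ for $k>k_0$. For $c\in\R^n$, put $u=(\mathbf K+\sigma\mathbf I)c$ and $q_C=\sum_{i\in C}c_i$. For $A\in\cP_k$ with parent $C$, define
\[
h_A=h_C+\sum_{A'\in\cP_k}G_k(x_A,x_{A'})q_{A'},
\]
where $h_C$ is omitted if $A$ is a root. When $k>k_0$, only children of $C$ contribute to the sum, and we write
\[
h_A=h_C+v_kb_A,\qquad e_C=\sum_Aq_Ab_A=\Big\|\sum_Aq_A\phi_{k,x_A}\Big\|^2,
\]
the sums being over the children of $C$. Note that $b_A^2\le e_C$. Finally, put $e_0=\sum_{C\in\cP_{k_0}}q_Ch_C\ge0$, and let $\tu_i=h_{\{i\}}+t_{k_1}c_i$, with $h_{\{i\}}$ taken at the leaf.

\begin{lemma}\label{energy}
Let $\sum'$ run over the children of all branching nodes. Then
\begin{align}
|\tu|^2&\ge\sum_{C\in\cP_{k_0}}h_C^2+2t_{k_0}e_0+\frac16{\sum}'h_A^2+\sum_{k_0<k\le k_1}\ \sum_{C\in\cP_{k-1}}t_kv_ke_C,\label{E1}\\
|\tu|^2&\ge\sum_it_{k(i)}^2c_i^2,\label{E2}\\
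|u-\tu|&=o(1)\,|\tu|.\label{E3}
\end{align}
\end{lemma}

\begin{proof}
We telescope $\sum_{C\in\cP_k}(h_C^2+2t_kh_Cq_C)$ over $k$. Since $\sum_Ah_Aq_A=h_Cq_C+v_ke_C$, this gives
\[
|\tu|^2=\sum_{C\in\cP_{k_0}}h_C^2+2t_{k_0}e_0+\sum_{C\text{ not a leaf}}\Delta_C+t_{k_1}^2|c|^2,
\]
where, for $C\in\cP_{k-1}$,
\[
\Delta_C=\sum_Ah_A^2-h_C^2-2v_kh_Cq_C+2t_kv_ke_C .
\]
If $C$ has one child, then $b_A=q_C$ and $\Delta_C=(t_{k-1}^2-t_k^2)q_C^2\ge t_kv_ke_C$.

Suppose that $C$ is branching. Take a maximal family of children whose points are pairwise at least $r_k$ apart. If it has only one member, add any other child. Call the family $\mathcal S$ and its size $s\ge2$. Its vectors $\phi_{k,x_A}$ are either orthonormal or two in number, so $\sum_{\mathcal S}b_A^2\le2e_C$. The function $\sum_Aq_A\phi_{k,x_A}$ is supported on $s$ balls of diameter $3r_k$. Applying the Cauchy--Schwarz inequality to its integral gives
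\begin{equation}\label{charge}
q_C^2\le3^ds\,e_C .
\end{equation}
Using $h_A^2\ge\frac34h_C^2-3v_k^2b_A^2$ on $\mathcal S$, we obtain
\[
\frac56\sum_Ah_A^2\ge\frac{5s}8h_C^2-5v_k^2e_C,\qquad
2v_k|h_Cq_C|\le\frac s8h_C^2+8\cdot3^dv_k^2e_C .
\]
Since $s\ge2$, it follows that $\Delta_C\ge\frac16\sum_Ah_A^2+t_kv_ke_C$ once $k_0\ge5+8\cdot3^d$. This proves (\ref{E1}). The nodes equal to $\{i\}$ contribute $(t_{k(i)}^2-t_{k_1}^2)c_i^2$ in total, which proves (\ref{E2}).

By (\ref{E1}), (\ref{E2}) and (\ref{charge}), we have $\sum_{A\in\cP_k}|q_A|=O(n^{3/2}k^{3/2})|\tu|$ at every level. Let $A_k$ be the node of $\cP_k$ containing $i$. Then
\[
u_i-\tu_i=\sum_{k=k_0}^{k_1}\Big\{\sum_jG_k(x_i,x_j)c_j-\sum_{A\in\cP_k}G_k(x_{A_k},x_A)q_A\Big\}.
\]
To pass from the first inner sum to the second, move each $q_A$ from $x_A$ to the point of its parent, one level at a time, and then move $x_i$ to $x_{A_k}$. A move into level $l$ has length at most $nr_{l+1}$, and $G_k$ is $(d/r_k)$-Lipschitz. The $k$th term is therefore $O(n^{5/2}k^{3/2}r_{k+1}/r_k)|\tu|$. As $r_{k+1}/r_k=r_k^4\le n^{-3}r_k$, we get $|u-\tu|=O(\sum_{k\ge k_0}k^{3/2}r_k)|\tu|$, which is (\ref{E3}).
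\end{proof}

We next discard a few points. Let $k_*=k_0-\lceil\sqrt{k_0}\,\rceil$, and partition $\X$ into $H=O(r_{k_*}^{-d})$ cells of diameter at most $r_{k_*}$. Since $r_{k_0-1}>1/n$, we have $H=n^{o(1)}$. If $x$ and $x'$ share a cell, then
\begin{equation}\label{cell}
G_{k_0}(x,x)-G_{k_0}(x,x')\le\frac{d\,r_{k_*}}{r_{k_*-1}}+\sum_{k=k_*}^{k_0}v_k=o(1/k_0).
\end{equation}
The root values $h_C$ are values of a function with squared $G_{k_0}$-norm $e_0$, and $e_0=O(k_0)|\tu|^2$ by (\ref{E1}). Two roots whose points share a cell thus satisfy $|h_C-h_{C'}|=o(1)|\tu|$. Call a root \emph{crowded} if its cell contains the points of at least $k_0$ roots. By (\ref{E1}), one of these has $|h|\le|\tu|/\sqrt{k_0}$. Hence
\begin{equation}\label{crowd}
|h_C|=o(1)|\tu|\quad\text{for every crowded root }C.
\end{equation}

Let $\deg(i)$ be the total number of children of the branching ancestors of leaf $i$. A descent from the root that chooses children uniformly reaches $i$ with probability at least $2^{-\deg(i)}$. Each tree therefore has at most $2^{k_0}$ leaves with $\deg(i)<k_0$. Discard $i$ if $x_i$ is alone in its cell. Discard it also if its root is not crowded and $\deg(i)<k_0$. The set $\mathcal I$ of remaining indices does not depend on $c$, and
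\begin{equation}\label{few}
n-|\mathcal I|\le H+Hk_02^{k_0}=o(n).
\end{equation}
Let $w^{(i)}\in\R^n$ be the weights for predicting at $x_i$ from the other points, with the same $\sigma$ and with $w^{(i)}_i=0$.

\subsubsection{Stability Bound}

The first bound shows that a small change in the responses has a small effect on most predictions.

\begin{proposition}\label{stable}
For every $u\in\R^n$, $\ \sum_{i\in\mathcal I}(u_i-w^{(i)}\cdot u)^2\le10|u|^2$.
\end{proposition}

\begin{proof}
Write $u=(\mathbf K+\sigma\mathbf I)c$. The Schur complement formula gives $u_i-w^{(i)}\cdot u=S_ic_i$, where, for any $j\ne i$,
\[
0<S_i=\min_{a_i=1}a^\top(\mathbf K+\sigma\mathbf I)a\le2\sigma+2\{1-K_*(x_i,x_j)\}.
\]
Let $k=k(i)$. If $k>k_0$, some $x_j$ is within $r_k$ of $x_i$, and $1-K_*(x_i,x_j)\le dr_k/r_{k-1}+1/k$. If $k=k_0$, some $x_j$ shares the cell of $x_i$, and (\ref{cell}) gives $1-K_*(x_i,x_j)\le(1+o(1))/k$. In both cases $S_i\le3t_{k(i)}$. Now apply (\ref{E2}) and (\ref{E3}).
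\end{proof}

\subsubsection{Overshoot Bound}

The second bound controls the effect of truncation. Let $J_i=\{j\ne i:|x_j-x_i|\le n^{-4}\}$. Let $\Pi_i$ be the set of nonnegative vectors supported on $J_i$ whose entries sum to at most one.

\begin{proposition}\label{overshoot}
Uniformly in $i\in\mathcal I$, $\ \min_{p\in\Pi_i}|w^{(i)}-p|=o(1)$.
\end{proposition}

\begin{proof}
Fix $0<\delta<1/12$. Take $c$ with $c_i=0$ and $|\tu|=1$, and put $\mu=\max(\{0\}\cup\{\tu_j:j\in J_i\})$. We claim that $\tu_i\le\mu+3\delta$ for large $n$. Suppose otherwise.

By (\ref{E1}), a child $A$ of a branching node $C$ satisfies $|h_A-h_C|\le v_k\sqrt{e_C}\le k_0^{-1/2}$, and at most $6/\delta^2$ such children have $|h_A|\ge\delta$. For large $n$ we can therefore choose $\theta\in(\mu+2\delta,\mu+3\delta)$ with $|h_A-\theta|>k_0^{-1/2}$ for every child $A$ of a branching node. Call a node \emph{high} if its value exceeds $\theta$. A branching node and its children are then either all high or all not high.

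Leaf $i$ is high, since its value is $\tu_i$. If all its ancestors were high, its root would not be crowded, by (\ref{crowd}). We would then have $\deg(i)\ge k_0>6/\delta^2$ high children of branching nodes, which is impossible. So the path to $i$ contains a high node $A$ whose parent $C$ is not high. This parent is not branching, and hence $v_kq_A=h_A-h_C>0$.

Now descend from $A$, always choosing a child with $q>0$. Every node reached is high: this is automatic below a branching node, and below any other node the value increases. We arrive at a high leaf $j$ with $c_j>0$. Then $j\ne i$, and $j\in J_i$ because a root has diameter at most $nr_{k_0+1}\le n^{-4}$. But $\tu_j=h_{\{j\}}+t_{k_1}c_j>\mu$, a contradiction. The claim follows.

Given $y\in\R^n$ with $y_i=0$, let $u$ agree with $y$ except that $u_i=w^{(i)}\cdot y$. Then $c_i=0$. The claim and (\ref{E3}) give $u_i\le\max_{p\in\Pi_i}p\cdot y+4\delta(|y|+|u_i|)$. Consequently,
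\[
(1-4\delta)\,w^{(i)}\cdot y\le\max_{p\in\Pi_i}p\cdot y+4\delta|y|,
\]
the case $u_i<0$ being trivial. By separation, $(1-4\delta)w^{(i)}$ is within $4\delta$ of $\Pi_i$. Thus $|w^{(i)}|\le2$, and $w^{(i)}$ is within $12\delta$ of $\Pi_i$.
\end{proof}

Both propositions, together with (\ref{few}), extend to repeated points. For $\sigma>0$, approximate by distinct points and pass to a subsequence along which $\mathcal I$ is constant and the minimizers $p$ converge. Then let $\sigma\downarrow0$ in the same way.

\subsection{Generalization Bound of DKR}

We combine the two bounds through a density argument in the manner of Stone \cite{stone}.

\begin{theorem}[Universal Consistency]\label{thm:upper}
Let $d\ge1$ and $K=K_*$. For every distribution $\rho$ on $\X\times[-1,1]$ and every $m\ge1$,
\[
R(n,m,\lambda)\le\frac1m+\varepsilon_\rho(n,\lambda),
\]
where $\varepsilon_\rho(n,\lambda)\to0$ as $n\to\infty$ and $\lambda\to0$ in any manner, including $\lambda\equiv0$.
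\end{theorem}

\begin{proof}
By (\ref{bv}), it suffices to show that $\E\hat f_1\to f_\rho$ in $L^1(\rho_X)$, since both functions are bounded. We apply the propositions to the $n+1$ exchangeable points $x_1,\dots,x_n,X$, with $\sigma=n\lambda$.

Suppose first that $f_\rho\in\HK$. Let $p$ be the projection of $w(X)$ onto the nonnegative vectors that have sum at most one and are supported on $\{i:|x_i-X|\le n^{-4}\}$. By Proposition \ref{overshoot}, (\ref{few}) and exchangeability, $|w(X)-p|\to0$ in probability. Put
\[
\xi_i=y_i-f_\rho(x_i),\qquad V=f_\rho(X)+\sum_ip_i\xi_i .
\]
Given the covariates, the $\xi_i$ are independent and centered, with variance at most one. Hence $\E(V\mid X)=f_\rho(X)$, and by (\ref{power}), $f_1(X)-V\to0$ in probability. By uniform continuity, $V$ is within $o(1)$ of $\sum_ip_iy_i+(1-\sum_ip_i)f_\rho(X)$, which lies in $[-1,1]$. Therefore $\hat f_1(X)-V\to0$ in probability, and in mean because both are bounded. This proves the assertion.

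For general $\rho$, choose $g\in\HK$ with $|g|\le1$ and $\int|g-f_\rho|\,d\rho_X\le\eta$. With all functions evaluated at $X$, define
\[
Y'=Y+(1-Y)\frac{(g-f_\rho)_+}{1-f_\rho}-(1+Y)\frac{(f_\rho-g)_+}{1+f_\rho},
\]
where $0/0=0$. Then $|Y'|\le1$, $\E(Y'\mid X)=g(X)$ and $\E|Y'-Y|\le\eta$. So $U=Y-Y'$ satisfies $\E U^2\le2\eta$. Proposition \ref{stable}, (\ref{few}) and exchangeability give
\[
\E\min\Big\{4,\Big(U-\sum_iw_i(X)U_i\Big)^2\Big\}\le20\eta+o(1).
\]
If $\hat f_1'$ is computed from the responses $y_i'$, it follows that $\E(\hat f_1(X)-\hat f_1'(X))^2\le44\eta+o(1)$. The first case applies to $\hat f_1'$, and $\eta$ is arbitrary.
\end{proof}

Theorem \ref{thm:upper} requires no relation between the growth of $m$ and that of $n$. It covers atomic and singular designs, and regression functions that are merely measurable.

\section{Lower Bounds for DKR}

In this section $\lambda=0$. We use the following consequence of the Paley--Zygmund inequality: for independent random signs $\xi_i$,
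\begin{equation}\label{pz}
\PP\Big\{\sum_iw_i\xi_i\ge|w|/2\Big\}\ge\frac3{32}.
\end{equation}

\subsection{Radial Kernels}

We work under the following conditions.
\begin{enumerate}
\item[B1] The dimension is $d\ge2$. The kernel $K(x,x')=\varphi(|x-x'|)$ is continuous and positive semidefinite on $\R^d$, and universal on $\X$.
\item[B2] For the variogram $\gamma(r)=\varphi(0)-\varphi(r)$, the ratio $\gamma(2r)/\gamma(r)$ does not tend to one as $r\downarrow0$.
\end{enumerate}
Condition B2 holds whenever $\gamma(r)=O(r^\beta)$ for some $\beta>0$. It fails for $K_*$, whose variogram is asymptotic to a multiple of $1/\log\log(1/r)$.

Restrict $K$ to a plane through the center of $\X$. Bochner's theorem gives $\gamma(r)=\int\{1-J_0(r|\omega|)\}F(d\omega)$, where $F$ is a finite rotation-invariant measure on $\R^2$ and $J_0$ is the Bessel function. Recall that $1-J_0(t)\asymp\min(1,t^2)$. Choose $\tau_k\downarrow0$ along which the ratio in B2 stays away from one. For $s>0$,
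\[
\frac{\gamma(s\tau_k)}{\gamma(\tau_k)}=\int\frac{1-J_0(st)}{1-J_0(t)}\,\pi_k(dt),
\]
where $\pi_k$ is the law of $\tau_k|\omega|$ under $\{1-J_0(\tau_k|\omega|)\}F(d\omega)/\gamma(\tau_k)$. The integrand extends continuously to $[0,\infty]$. Passing to a subsequence along which $\pi_k$ converges, we obtain the limit
\[
\gamma_0(s)=as^2+b+\int\{1-J_0(s|\omega|)\}F_0(d\omega),\qquad s>0 .
\]
Here $a,b\ge0$, and $F_0$ is a locally finite rotation-invariant measure on $\R^2\setminus\{0\}$. The function $\gamma_0$ is positive and bounded on bounded sets. Since $\gamma_0(2)\ne\gamma_0(1)$, either $a>0$ or $F_0\ne0$. For distinct $z_i\in\R^2$ and $\sum_ic_i=0$, put
\begin{align*}
\Gamma(c)&=\lim_k\frac{\|\sum_ic_iK_{x+\tau_kz_i}\|_K^2}{\gamma(\tau_k)}
=-\sum_{i\ne j}c_ic_j\gamma_0(|z_i-z_j|)\\
&=2a\Big|\sum_ic_iz_i\Big|^2+b|c|^2+\int\Big|\sum_ic_ie^{\mathrm i\omega\cdot z_i}\Big|^2F_0(d\omega).
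\end{align*}

The limiting interpolation problem always has a negative weight somewhere. The reason is the classical fact that points in the plane have zero capacity.

\begin{lemma}\label{negative}
There are distinct $z_0,\dots,z_L\in\R^2$ such that $\Gamma(1,-w_1,\dots,-w_L)$ has a unique minimizer $w^*$ subject to $\sum_iw_i=1$, and $w^*$ has a negative entry. If $\Gamma$ vanishes on some nonzero vector, the minimum $\Gamma^*$ may be taken to be zero.
\end{lemma}

\begin{proof}
If $\Gamma(c)=0$ for some $c\ne0$, choose such a vector with minimal support. The support has at least three points, so two entries have the same sign. Call one of these points $z_0$ and normalize $c_0=1$. Uniqueness follows from minimality.

Otherwise, for each finite set $Z$, define a symmetric matrix $Q$ by $u^\top Qu=\max_c(c\cdot u)^2/\Gamma(c)$, the maximum being over nonzero vectors on $Z$ with zero sum. Then $Q\mathbf1=0$, and the unique optimal weights for $z_i$ are $-Q_{ij}/Q_{ii}$. Suppose that they are nonnegative for all $Z$ and $i$. Then
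\begin{equation}\label{network}
u^\top Qu=\sum_{i<j}|Q_{ij}|(u_i-u_j)^2 .
\end{equation}
If $a>0$, let $\Phi(z)=z$. If $a=0$, let $\Phi(z)=\int\omega\sin(\omega\cdot z)F_0(d\omega)$, integrated over a compact annulus of positive measure. In both cases $\Phi$ is smooth, its derivative at zero is invertible, and $|\sum_ic_i\Phi(z_i)|^2=O(\Gamma(c))$. Apply (\ref{network}) to the coordinates of $\Phi$. On a small disc $D$ about zero, this gives
\[
\sum_{i<j}|Q_{ij}|\,|z_i-z_j|^2\le C_1\quad\text{for every finite }Z\subset D .
\]
For any $\epsilon>0$, a logarithmic cutoff provides a Lipschitz function $\psi$ that equals one near zero, is supported in $D/4$, and has $\int|\nabla\psi|^2\le\epsilon$. Take $Z$ so dense in $D$ that, for every $z\in D$, the vector $u^z=(\psi(z_i-z))_i$ contains both a zero and a one. Testing with the difference of these two coordinates gives $(u^z)^\top Qu^z\ge C_2>0$, where $C_2$ depends only on $\gamma_0$ and $D$. On the other hand, $\int(u^z_i-u^z_j)^2dz\le\epsilon|z_i-z_j|^2$. Integrating (\ref{network}) over $z\in D$ yields $C_2\,\mathrm{area}(D)\le C_1\epsilon$, which is false for small $\epsilon$.
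\end{proof}

Fix $\eta\in(0,1/4]$ with $\sum_i|w_i^*|>1+2\eta$. We next show that distant observations cannot remove the effect of the negative weight. This is a form of the screening effect in kriging \cite{stein}.

\begin{proposition}\label{screen}
Let $\mathcal A$ be a finite set of interior points of $\X$ in the chosen plane, and let $n\ge L$. The following holds for all large $k$. Suppose that $x_0,\dots,x_n$ satisfy
\[
\|K_{x_i}-K_{a_i+\tau_k\zeta_i}\|_K\le\gamma(\tau_k),\qquad a_i\in\mathcal A,\quad\zeta_i\in\{z_0,\dots,z_L\},
\]
where $(a_i,\zeta_i)=(a_0,z_i)$ for $i\le L$, and $a_i\ne a_0$ for $i>L$. Then $w=w(x_0)$ satisfies
\begin{equation}\label{alt}
|w|>3\qquad\text{or}\qquad\sum_{i=1}^L|w_i|>1+2\eta .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that (\ref{alt}) fails along a subsequence. We may assume that the $a_i$ and $\zeta_i$ are fixed and that $c=(1,-w)$ converges. Let $c^\circ$ be the limit of $(c_0,\dots,c_L)$. Put $s_k=\gamma(\tau_k)^{1/2}$ and $D_i=(K_{a_i+\tau_k\zeta_i}-K_{a_i})/s_k$. The $D_i$ are bounded, and
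\[
E_k:=s_k^{-1}\sum_ic_iK_{x_i}=\sum_{a\in\mathcal A}\beta_aK_a+\sum_ic_iD_i+o(1),\qquad\beta_a=s_k^{-1}\sum_{a_i=a}c_i .
\]
Comparison with the weights $w^*$ gives $\limsup\|E_k\|_K^2\le\Gamma^*$. By linear independence the $\beta_a$ are bounded, so $c^\circ$ has zero sum. It suffices to prove $\Gamma(c^\circ)\le\Gamma^*$, for then $c^\circ=(1,-w^*)$, contrary to the failure of (\ref{alt}).

Suppose first that $\int|\omega|^2dF=\infty$. Then $\tau_k/s_k\to0$, so for fixed $\Omega$ the frequencies $|\omega|\le\Omega$ contribute $o(1)$ to $\|D_i\|_K^2$. By the Cauchy--Schwarz inequality, $\langle D_i,K_a\rangle_K\to0$. If $a_i\ne a_j$, then $s_k^2\langle D_i,D_j\rangle_K$ is the $F$-integral of a mixed second difference of $y\mapsto J_0(|\omega||y|)$, taken at $a_i-a_j$ with steps $O(\tau_k)$. Since $J_0$, $J_0'$ and $J_0''$ vanish at infinity, this difference is at most $\epsilon_\Omega\min(1,\tau_k^2|\omega|^2)$ in absolute value for $|\omega|>\Omega$, where $\epsilon_\Omega\to0$ as $\Omega\to\infty$. Hence $\langle D_i,D_j\rangle_K\to0$. Thus $\sum_{i\le L}c_iD_i$ is asymptotically orthogonal to the rest of $E_k$. Its squared norm tends to $\Gamma(c^\circ)$, which is therefore at most $\Gamma^*$.

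Suppose next that $\int|\omega|^2dF<\infty$. Then $\Gamma(c)=2|\sum_ic_iz_i|^2$ and $\Gamma^*=0$, and each $D_i$ converges to a directional derivative of $K_x$. Along a further subsequence, $E_k\to0$ gives
\[
\sum_{a\in\mathcal A}(\beta_ag+\partial_{\theta_a}g)(a)=0\quad\text{for all }g\in\HK,
\]
where $\theta_{a_0}$ is a positive multiple of $\sum_ic_i^\circ z_i$. By translation invariance, the identity persists when all points $a$ are shifted by the same small vector of $\R^d$. Integrate over the shift against a smooth function $\psi$ with small support. Then $\sum_a(\beta_a\psi-\partial_{\theta_a}\psi)(\cdot-a)$ annihilates $\HK$, and so it vanishes by universality. As $\psi$ is arbitrary, $\theta_{a_0}=0$. Hence $\Gamma(c^\circ)=0$.
\end{proof}

\begin{theorem}[Persistent Bias]\label{thm:lower}
Under Conditions B1--B2, there are a distribution $\rho$ with $f_\rho\in\HK$ and a constant $C_0>0$ such that $R(n,m,0)\ge C_0$ for all large $n$ and all $m\ge1$.
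\end{theorem}

\begin{proof}
Let $o$ be the center of $\X$, and put $X=o+\sum_{j\ge1}\tau_{k_j}z_{\iota_j}$, where the digits $\iota_j$ are independent and uniform on $\{0,\dots,L\}$. Let $\mathcal A_j$ be the set of possible $j$th partial sums. Choose the $k_j$ successively, so large that the following hold.
\begin{enumerate}
\item[(i)] The $(L+1)^j$ partial sums are distinct and lie in the open ball of radius $1/4$ about $o$.
\item[(ii)] Proposition \ref{screen} applies to $\mathcal A_{j-1}$ with $k=k_j$, for all $L\le n\le(L+1)^j$.
\item[(iii)] Adding the $j$th summand moves $K_x$ by at most $2^{-j}\min_{l<j}\gamma(\tau_{k_l})$ in norm.
\end{enumerate}
Given $n$, choose $j$ with $(L+1)^{j-1}<n\le(L+1)^j$, and put $\alpha=(L+1)^{-j}$. Consider the event that the test point has $j$th digit zero, that exactly $L$ observations share its first $j-1$ digits, and that their $j$th digits are $1,\dots,L$. Its probability is
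\[
\frac1{L+1}\,\frac{n!}{(n-L)!}\,\alpha^L\{1-(L+1)\alpha\}^{n-L},
\]
which is bounded away from zero for large $n$. By (ii) and (iii), on this event (\ref{alt}) holds after relabeling.

By universality, choose $f_\rho\in\HK$ with values in $[(1-\eta)/2,1/2]$. Let $Y=f_\rho(X)+\xi/2$, where $\xi$ is an independent random sign, and put $W=\sum_iw_i(X)\xi_i$. By (\ref{power}), $\E|\hat f_1(X)-T[f_\rho(X)+W/2]|\to0$. Given the covariates, $W$ is symmetric. Writing $t=f_\rho(X)$, we therefore have, conditionally,
\[
t-\E\,T[t+W/2]=\E\min\{(W/2+t-1)_+,\,2t\}\ge\frac\eta2\,\PP\{W\ge1+2\eta\}.
\]
If $|w|>3$, the last probability is at least $3/32$, by (\ref{pz}). In the other case of (\ref{alt}) it is at least $2^{-L-1}$, as we may match the first $L$ signs and use the symmetry of the remaining sum. Thus $\E\{f_\rho(X)-\hat f_1(X)\}$ is bounded away from zero for large $n$. The theorem follows from (\ref{bv}).
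\end{proof}

Since the weights are continuous in $\lambda$, the bound persists, with $C_0/2$, for all $\lambda$ below a positive threshold depending on $n$. The condition $d\ge2$ cannot be removed. For $e^{-|x-x'|}$ on $[0,1]$, the weights are nonnegative with sum at most one, so by (\ref{power}) and universality the bias vanishes for every continuous $f_\rho$. In higher dimensions the same kernel fails even under the uniform design.

\begin{corollary}\label{matern}
Let $d\ge2$, and let $K$ be a Mat\'ern kernel of smoothness $0<\nu<1$, such as $e^{-|x-x'|}$. Then Theorem \ref{thm:lower} holds with $\rho_X$ uniform on $\X$.
\end{corollary}

\begin{proof}
The spectral density is proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$. After rescaling $\Gamma$ by a constant,
\[
\Gamma(c)=\int_{\R^d}\Big|\sum_ic_ie^{\mathrm i\omega\cdot z_i}\Big|^2|\omega|^{-2\nu-d}\,d\omega,
\]
and this integral is infinite unless $\sum_ic_i=0$. Write $x_i=x_0+r(\zeta_i-z_0)$. Let $r\to0$, $\zeta_i\to z_i$ for $i\le L$, and $\min_{i>L}|\zeta_i|\to\infty$, with $n$ arbitrary. The vector $c=(1,-w(x_0))$ minimizes $\int|\sum_ic_ie^{\mathrm i\omega\cdot\zeta_i}|^2(\kappa^2r^2+|\omega|^2)^{-\nu-d/2}d\omega$ subject to $c_0=1$, and the minimum is at most $\Gamma^*+o(1)$. For a smooth compactly supported $\psi(z)=\int e^{\mathrm i\omega\cdot z}\hat\psi(\omega)\,d\omega$, the Cauchy--Schwarz inequality gives
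\[
\limsup\Big|\sum_{i\le L}c_i\psi(\zeta_i)\Big|^2\le\Gamma^*\int|\hat\psi|^2|\omega|^{2\nu+d}d\omega .
\]
So $(c_0,\dots,c_L)$ is bounded. For any limit point $c^\circ$, the inequality extends to Schwartz functions, and duality gives $\Gamma(c^\circ)\le\Gamma^*$. Hence $c^\circ=(1,-w^*)$.

There is thus a $\delta>0$ such that (\ref{alt}) holds whenever $r<\delta$, $|\zeta_i-z_i|<\delta$ for $i\le L$, and $|\zeta_i|>1/\delta$ for $i>L$. With $r=n^{-1/d}$ and uniform covariates, this occurs after relabeling with probability bounded away from zero. The second half of the proof of Theorem \ref{thm:lower} now applies.
\end{proof}

\subsection{Arbitrary Kernels}

Two elementary examples show that the term $1/m$ in Theorem \ref{thm:upper} cannot be improved in order, and that the theorem does not extend to all convex losses.

\begin{proposition}\label{any}
Let $d\ge1$, and let $K$ be any universal kernel.
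\begin{enumerate}
\item[(a)] There is a distribution with $\E\hat f_j=f_\rho=0$ such that $R(n,m,0)\ge1/(500m)$ for all $n$ and $m$.
\item[(b)] For the absolute loss, there is a distribution on which the expected excess risk of DKR with $\lambda=0$ is bounded away from zero, uniformly in $n$ and $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given $2^j$ distinct points, choose for each point $a$ a function $g_a\in\HK$ that equals one at $a$ and zero at the others. Put $\epsilon=2^{-j/2}/5$. Take disjoint closed balls about the points, so small that $\max_a\|g_a\|_K\|K_x-K_{x'}\|_K\le\epsilon$ whenever $x$ and $x'$ share a ball. Suppose that $n<2^j$ observations lie in these balls, and that exactly one shares the ball about $a$ with $x$. By (\ref{power}),
\[
1-2\epsilon\le\sum_iw_i(x)g_a(x_i)\le|w(x)|(1+\epsilon\sqrt n),
\]
and so $|w(x)|\ge1/2$. Carry this out for $j=1,2,\dots$, placing two balls inside each ball of the preceding stage. Let $\rho_X$ give mass $2^{-j}$ to each ball of stage $j$, and let $Y$ be an independent random sign. For $2^{j-1}\le n<2^j$, the configuration above has probability at least $1/(2e)$. By (\ref{pz}) and symmetry, $\E\hat f_1(X)^2\ge3/(512e)>1/500$. Now use (\ref{bv}).

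(b) Let $X$ be uniform. Independently, let $Y=19/20$ with probability $20/39$, and $Y=-1$ otherwise. The mean of $Y$ is zero, and its unique median is $19/20$. Each machine again returns the interpolant $W=\sum_iw_i(x)y_i$. Given the covariates, $\E W=0$ and $\E W^4\le3(\E W^2)^2$, so H\"older's inequality gives $\PP\{W\le0\}\ge1/12$. Hence $\E\bar f(x)\le11/12<19/20$, and Jensen's inequality completes the proof.
\end{proof}

The local estimators in (a) are exactly unbiased, as Corollary 1 of \cite{xzl} requires. Even so, the expected excess risk lacks the additional factor $n^{-1/(2+s)}$ obtained there, whichever universal kernel is used.

\section{Conclusion}

We have shown that truncation and averaging can replace the penalty in kernel regression altogether. With the kernel $K_*$ and $n\to\infty$, unregularized DKR is consistent for all distributions with bounded response if and only if $m\to\infty$. In dimension two or more, no H\"older continuous universal radial kernel achieves this with any number of machines.

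The kernel $K_*$ establishes what is possible and is not a practical recommendation. Theorem \ref{thm:upper} gives no rate, and in particular does not recover the polynomial rate stated in \cite{xzl}. We have not determined which slowly varying variograms permit $\lambda=0$, nor whether Theorem \ref{thm:lower} extends to H\"older continuous kernels that are not radial.

\end{document}
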